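# Sign patterns that make the plain Newton-min algorithm converge for every P-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The plain Newton-min algorithm for the linear complementarity problem $0\le x\perp(Mx+q)\ge0$ can cycle when $M$ is a P-matrix, but not if the off-diagonal entries of $M$ are also nonpositive. We ask which other sign conditions have this effect on P-matrices, which are not assumed symmetric. When the positions allowed to be nonzero form an undirected 2-connected graph, the answer consists of exactly four families of patterns. In particular, for an order $n\ge4$, exactly $(2n+1)2^{n-1}-2n$ of the $2^{n(n-1)}$ orthants of off-diagonal signs have the property, and on them $O(n^4)$ iterations suffice. For arbitrary patterns, we determine when the property holds for all the signature similarities of the pattern at once. It follows that a sparsity pattern alone ensures convergence if and only if the strong components of its digraph are stars. A tridiagonal P-matrix of order 4 can already produce a cycle.

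**Key-words:** linear complementarity problem, Newton-min algorithm, P-matrix, sign pattern, signed digraph, Z-matrix.

## 1 Introduction

Given a real matrix $M$ of order $n$ and a vector $q\in\mathbb R^n$, the linear complementarity problem asks for a vector $x$ such that

$$\mathrm{LC}(M,q):\qquad 0\le x\perp(Mx+q)\ge0 .$$

Unique solvability for all $q$ characterizes the *P-matrices*, whose principal minors are positive [6]. A *Z-matrix* has no positive off-diagonal entry, and an *M-matrix* belongs to both classes. A *signature* is a diagonal matrix $S$ with diagonal entries $\pm1$. Passing from $M$ to $SMS$ preserves the principal minors and amounts to turning some of the bounds $x_i\ge0$ into $x_i\le0$.

The plain Newton-min algorithm is the undamped Newton method for the equation $\min(x,Mx+q)=0$. It is also known as the primal-dual active set method, and early forms appear in the work of Chandrasekaran [4, 1970] and Aganagić [1, 1984]. Kanzow [12, 2004] showed that it needs at most $n$ iterations for an M-matrix. Ben Gharbia and Gilbert [2, 2009] showed that it can cycle for a P-matrix of any order $n\ge3$. They later characterized P-matrices by the absence of cycles of length two [3, 2013]. Curtis, Han, and Robinson [7, 2015] give a cycle with a symmetric positive definite matrix.

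Other sufficient conditions for convergence restrict the size of the entries. Hintermüller, Ito, and Kunisch [10, 2003] treat small perturbations of M-matrices, and Ito and Kunisch [11, 2007] use a form of diagonal dominance. Radons and Rump [15, 2020] obtain termination in $n+1$ steps under norm conditions on the equivalent absolute value equation. Sparsity has been exploited by other methods: Gärtner and Sprecher [8, 2011] solve tridiagonal P-matrix problems in polynomial time by dynamic programming.

Read together, [12] and [2] say that the Z condition, which involves signs only, is enough to make the algorithm converge on P-matrices. We ask which other sign patterns do the same, and we call them *safe*. We have not found this question in the literature.

Our main result (proposition 4.5) concerns the patterns whose nonzero positions are placed symmetrically and form a 2-connected graph. Full matrices, periodic tridiagonal matrices, and five-point stencils on rectangular grids are examples. The signs of $M_{ij}$ and $M_{ji}$ may differ. Such a pattern is safe if and only if it is of one of the following types.

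- **(a)** A signature similarity turns it into a Z pattern.
- **(b)** For some index $c$, all the positive off-diagonal entries lie in row $c$ or in column $c$, and the off-diagonal entries of row $c$ do not take both signs.
- **(c)** The indices split into two sets $T$ and $H$, each carrying a Z pattern. The only entries coupling them are $M_{u_iv_i}>0$ and $M_{v_iu_i}<0$, for $i=1,2$, where $v_1\ne v_2$ are in $T$ and $u_1\ne u_2$ are in $H$.
- **(d)** The order is 3, and the off-diagonal entries are positive in two rows and negative in the third.

The second result (proposition 4.7) assumes nothing on the positions of the nonzero entries. It describes the patterns that remain safe under every signature similarity, that is, whatever the directions of the bounds. The sparsity patterns that are safe for all signs follow from it.

Section 2 fixes the algorithm and the vocabulary. Section 3 derives forbidden configurations from four small examples and determines the patterns that avoid them. Section 4 proves convergence for these patterns and states the characterizations. Section 5 lists what remains open.

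## 2 The algorithm and the patterns

Throughout, $M$ is a P-matrix. We denote the Hadamard product by a dot and use the following facts from [6]. First,

$$x\cdot(Mx)\le0\quad\Longrightarrow\quad x=0. \tag{2.1}$$

Next, P-matricity passes to principal submatrices, Schur complements, inverses, and principal pivot transforms. It is preserved by positive diagonal scalings and by the addition of a nonnegative diagonal matrix. Finally, an M-matrix has a nonnegative inverse, and positive diagonal scalings bring it to the form $\mathrm{Id}-B$ with $B\ge0$ and $\|B\|_\infty<1$.

**Algorithm 2.1 (plain Newton-min)** Let $I^0\subset\{1,\dots,n\}$. For $k=0,1,\dots$, do the following.

1. With $A^k$ the complement of $I^k$, compute $x^k$ and $w^k:=Mx^k+q$ from $x^k_{A^k}=0$ and $w^k_{I^k}=0$.
2. Choose $I^{k+1}$ such that $\{i:x_i^k>w_i^k\}\subset I^{k+1}\subset\{i:x_i^k\ge w_i^k\}$.

The finitely many points that step 1 can produce are the *nodes*. Starting from a point that is not a node costs one more iteration. We say that the algorithm *converges* for $M$ if it reaches the solution for every $q$, every $I^0$, and every way of breaking the ties. By complementarity,

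$$i\in I^{k+1}\ \Rightarrow\ x_i^k\ge0\ge w_i^k,\qquad i\in A^{k+1}\ \Rightarrow\ x_i^k\le0\le w_i^k. \tag{2.2}$$

Only signs matter in step 2, so positive diagonal scalings of the problem do not affect the index sets.

**Lemma 2.2 (the steps)** *The step $d:=x^{k+1}-x^k$ belongs to*
$$D(M):=\{d:\max(d,Md)\ge0\},$$
*and it vanishes if and only if $x^k$ is the solution. If no nonempty finite family of nonzero vectors of $D(M)$ has sum zero, then the algorithm converges, and no node is repeated before the solution is reached.*

PROOF. Let $r:=-\min(x^k,w^k)\ge0$. By (2.2), $d_i=r_i$ on $A^{k+1}$ and $(Md)_i=r_i$ on $I^{k+1}$. Hence $d\in D(M)$, and $d=0$ if and only if $r=0$. The steps between two visits of a node sum to zero, which gives the last claim. □

A *pattern* $\Sigma$ is a digraph without loops in which each arc is either *activating* or *inhibiting*. The pattern of $M$ has an arc $j\to i$ when $i\neq j$ and $M_{ij}\ne0$. This arc activates if $M_{ij}<0$ and inhibits if $M_{ij}>0$; in the second case we write $j\dashv i$. Thus Z-matrices are those without inhibiting arcs.

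Let $\mathcal P(\Sigma)$ be the set of P-matrices whose pattern is contained in $\Sigma$. The pattern $\Sigma$ is *safe* if the algorithm converges for every $M\in\mathcal P(\Sigma)$.

Paths and *circuits* are directed and simple; the word *cycle* is kept for the algorithm. A path or circuit is *negative* if it has an odd number of inhibiting arcs, and *positive* otherwise. A circuit is *pendant* if it has length 2 and one of its vertices lies on no other circuit.

To *switch* at a vertex is to change the type of every arc incident to it. A *switching* of $\Sigma$ is the result of any number of such operations, and corresponds to a signature similarity. It preserves the sign of each circuit.

Two opposite arcs form an *edge*, which is of one of three kinds:

- a *Z-edge*, if both arcs activate;
- an *N-edge*, if both inhibit;
- a *skew edge* $v\Rightarrow u$, with *source* $v$ and *target* $u$, if $v\dashv u$ and $u\to v$ activates.

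A pattern is *2-connected* if every arc belongs to an edge and the edges form a 2-connected undirected graph, so that $n\ge3$. Any two edges of such a graph lie on a common *polygon*, that is, an undirected circuit of length at least 3.

## 3 Nonconvergence

We say that a P-matrix *cycles* if, for some $q$, algorithm 2.1 has a periodic run that avoids the solution and satisfies $x_i^k\ne w_i^k$ for all $i$ and $k$. Such a run does not depend on the rule for ties. A pattern $\Sigma$ is *cycling* if some matrix of $\mathcal P(\Sigma)$ cycles. A cycling pattern is not safe.

**Example 3.1** Consider the matrices

$$M_1=\begin{pmatrix}1&0&2\\2&1&0\\0&2&1\end{pmatrix},\qquad M_2=\begin{pmatrix}1&0&-2\\3&1&-6\\0&2&2\end{pmatrix},$$

$$M_3=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad M_4=\begin{pmatrix}1&-2&0&0\\2&1&2&0\\0&-2&1&2\\0&0&-2&1\end{pmatrix}.$$

They are P-matrices. The proper principal minors of $M_1$ equal 1 and its determinant is 9. The principal minors of $M_2$ are $1,1,2$, then $1,2,14$, then $2$. The matrix $M_3$ is symmetric with leading minors $4,11,2$. The symmetric part of $M_4$ is the identity.

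They all cycle. The table gives one period, each set $I^k$ being followed by the vector $x^k-w^k$, whose positive components form $I^{k+1}$.

| Matrix | $q$ | One period |
|---|---|---|
| $M_1$ | $(1,1,1)$ | $\{1\}$: $(-1,1,-1)$; $\{2\}$: $(-1,-1,1)$; $\{3\}$: $(1,-1,-1)$ |
| $M_2$ | $(-1,-1,2)$ | $\varnothing$: $(1,1,-2)$; $\{1,2\}$: $(1,-2,2)$; $\{1,3\}$: $(-1,-2,-1)$ |
| $M_3$ | $(-66,-33,99)$ | $\varnothing$: $(66,33,-99)$; $\{1,2\}$: $(39,-18,6)$; $\{1,3\}$: $(-11,-22,-22)$ |
| $M_4$ | $(17,-9,1,14)$ | $\{3\}$: $(-17,11,-1,-16)$; $\{2\}$: $(1,9,17,-14)$; $\{1,2,3\}$: $(-7,5,9,4)$; $\{2,3,4\}$: $(-19,-1,5,-4)$ |

The first cycle is the one of [2], with a matrix used earlier by Morris [13]. The matrix $M_3$ comes from [7]. □

The next two lemmas carry these cycles over to larger patterns.

**Lemma 3.2 (perturbation and elimination)** *The P-matrices that cycle form an open set. If $M'$ is a P-matrix and the Schur complement of a diagonal entry $M'_{rr}$ cycles, then $M'$ cycles.*

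PROOF. The first claim holds because a cycle is defined by finitely many strict inequalities that are continuous in the matrix.

For the second, let the Schur complement $M$ cycle with the vector $q$. Set $q'_r:=-\tau$ and $q'_i:=q_i-\tau M'_{ir}/M'_{rr}$ for $i\ne r$, and add $r$ to every $I^k$. The components $i\neq r$ of $x^k$ and $w^k$ are unchanged. Moreover $x_r^k=(\tau-\sum_{j\ne r}M'_{rj}x^k_j)/M'_{rr}$ is positive along the whole cycle when $\tau$ is large. □

In particular, a cycling pattern is the exact pattern of a matrix that cycles. Our results therefore also hold if the entries are required to have the prescribed signs strictly.

A *leaf* is a vertex whose only arcs are those of one edge. An *inhibiting tail* at a vertex $c$ is a chain of edges $c_0c_1,\dots,c_{m-1}c_m$, with $c_0=c$, such that $c_j\dashv c_{j-1}$ for some $j$. The vertices $c_1,\dots,c_m$ are distinct and lie outside the rest of the configuration under consideration.

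**Lemma 3.3 (operations on patterns)** *Each of the following operations turns a cycling pattern into a cycling pattern.*

1. *Adding vertices or arcs.*
2. *Replacing an arc $j\to i$ by a path of the same sign through new vertices, provided it is the only arc entering $i$ or the only arc leaving $j$.*
3. *Changing the type of the arc that enters a leaf.*
4. *Switching at a vertex $c$ and then attaching any inhibiting tail at $c$.*

PROOF. Let $M$ cycle and have exactly the given pattern.

1. Add an identity block to $M$, with $q_i=1$ on the new indices. Added arcs only enlarge $\mathcal P(\Sigma)$.

2. It is enough to insert one vertex $r$, since the two new arcs satisfy the proviso. Let $M'_{rr}=1$, $M'_{ij}=0$, and $M'_{ir}M'_{rj}=-M_{ij}$, with the desired signs. The other new entries vanish and the other old entries are kept. The Schur complement of $M'_{rr}$ is $M$, so the principal minors containing $r$ are positive. Once $r$ is deleted, row $i$ or column $j$ has no nonzero off-diagonal entry. Hence the remaining principal minors are products of principal minors of $M$. Lemma 3.2 applies.

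3. Let the leaf $\ell$ be attached to $c$. The principal pivot on $\ell$ replaces $M_{\ell c}$ by $-M_{\ell c}/M_{\ell\ell}$ and $M_{c\ell}$ by $M_{c\ell}/M_{\ell\ell}$, and changes no other off-diagonal entry. It exchanges $x_\ell$ and $w_\ell$, so it maps a cycle to a cycle.

4. Let $\tilde M$ be $M$ switched at $c$. For $\kappa>0$, define
$$M':=\begin{pmatrix}\tilde M+\kappa e_ce_c^\top&\kappa e_c\\ \kappa e_c^\top&\kappa\end{pmatrix},$$
and call $c_1$ the new index. The leading block is a P-matrix, and so is the Schur complement $\tilde M$ of the last entry. Hence $M'$ is a P-matrix.

In the Schur complement of $M'_{cc}$, the row and the column of $c_1$ are those of $c$ in $M$, multiplied by $\kappa/(M_{cc}+\kappa)$. The other entries are $M_{ij}+O(1/\kappa)$. This complement tends to $M$, with $c$ renamed $c_1$. By lemma 3.2, $M'$ cycles for large $\kappa$.

In $M'$, the vertex $c_1$ is a leaf and $c_1\dashv c$. By point 3, the arc $c\to c_1$ can be given either type. Repeating the construction at $c_1$ makes $c_1\to c$ activating and creates a leaf $c_2\dashv c_1$, and so on. We obtain every tail whose last inward arc is its only inhibiting inward arc. Any inhibiting tail contains one of these. □

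**Lemma 3.4 (forbidden configurations)** *A pattern is cycling if it contains one of the following.*

- **(F0)** *A negative circuit with at least three inhibiting arcs.*
- **(F1)** *A skew edge $v\Rightarrow u$ and a path from $u$ to $v$ in which an arc other than the first inhibits.*
- **(F2)** *A skew edge $v\Rightarrow u$, a path from $u$ to $v$, and an inhibiting tail at an interior vertex of that path.*
- **(F3)** *A skew edge $v\Rightarrow u$, a path of activating arcs from $v$ to $u$, and an inhibiting tail at $u$.*
- **(F4)** *A skew edge $v\Rightarrow u$, an N-edge $ub$, an arc $a\dashv b$ with $a\notin\{u,v\}$, and a path of activating arcs from $v$ to $a$ that avoids $u$ and $b$.*
- **(F5)** *A polygon made of one N-edge and otherwise of Z-edges.*

PROOF. By lemma 3.3(1), it suffices to treat each configuration alone.

(F0) The circuit can be cut into three negative paths. Apply lemma 3.3(2) to $M_1$.

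(F1) If the path is positive, it has at least two inhibiting arcs and forms (F0) with $v\dashv u$. If it is negative, cut it just before its last inhibiting arc. This gives a nonempty positive path followed by a negative one. The pattern of $M_2$ consists of $2\Rightarrow3$, the activating arc $3\to1$, and $1\dashv2$. Lemma 3.3(2) applies to the last two arcs and produces the configuration.

(F2) Let $c$ be the interior vertex. If the arc of the path leaving $c$ inhibits, we have (F1). Otherwise, the edge and the path, switched at $c$, form (F1), and lemma 3.3(4) concludes.

(F3) The path has length at least 2. After switching at $u$, the edge becomes $u\Rightarrow v$ and the last arc of the path inhibits. This is (F1), and lemma 3.3(4) concludes.

(F4) Consider
$$\begin{pmatrix}1&0&-2&0\\3&13&0&6\\0&0&1&-1\\0&2&1&1\end{pmatrix}.$$
The Schur complement of the last entry is $M_2$. The leading block of order 3 is triangular up to a permutation of the indices, with a positive diagonal. So this is a P-matrix, and it cycles. Its pattern is (F4) with $(a,b,v,u)=(1,2,3,4)$, and lemma 3.3(2) applies to the arc $3\to1$.

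(F5) The triangle is the pattern of $M_3$. Suppose that a symmetric positive definite matrix $M$ cycles and that $M_{ij}<0$. With $g:=-|M_{ij}|^{1/2}(e_i+e_j)$, the matrix
$$\begin{pmatrix}M+gg^\top&g\\g^\top&1\end{pmatrix}$$
is symmetric positive definite, and it cycles by lemma 3.2. In its pattern, the Z-edge $ij$ is replaced by two consecutive Z-edges. Induction gives all the lengths. □

We can now identify the 2-connected patterns that avoid these configurations.

**Proposition 3.5 (nonconvergence for 2-connected patterns)** *A 2-connected pattern that is not of type (a), (b), (c), or (d) is cycling.*

PROOF. Let $\Sigma$ be 2-connected and not cycling.

Suppose first that it has no skew edge. A negative circuit would have length at least 3 and would give (F0) or (F5). So all circuits are positive. By Harary's theorem [9], the vertices then split into two sets such that the N-edges are exactly the edges between them. Switching one of the sets shows that $\Sigma$ is of type (a).

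From now on, $\Sigma$ has a skew edge. The absence of (F1) has three consequences.

- **(α)** *No inhibiting arc enters the source of a skew edge.* Indeed, if $v\Rightarrow u$ and $a\dashv v$, then $a\ne u$, and a path from $u$ to $a$ avoiding $v$ gives (F1).
- **(β)** *Every N-edge contains the target of every skew edge.* Otherwise, a polygon through the two edges gives (F1).
- **(γ)** *Two skew edges on a polygon point in opposite directions around it.* Otherwise we get (F1), since by (α) the second edge does not start at the target of the first. In particular, a polygon has at most two skew edges.

*Case 1: there are disjoint skew edges $v\Rightarrow u$ and $a\Rightarrow b$.* By (γ), a polygon $C$ through them consists of these edges, a chain $C_T$ joining $v$ to $a$, and a chain $C_H$ joining $u$ to $b$.

We claim that deleting the two edges separates $C_T$ from $C_H$. If not, some chain $R$ avoiding them joins a vertex $t\in C_T$ to a vertex $h\in C_H$ and has no interior vertex on $C$.

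If $t\ne a$ and $h\ne u$, go from $u$ to $h$ along $C_H$, then to $t$ along $R$, then to $v$ along $C_T$. The chain $h,\dots,b,a$ of $C$ is an inhibiting tail at the interior vertex $h$ of this path, which is (F2). The case $t\ne v$, $h\ne b$ is symmetric.

There remain $(t,h)=(v,u)$ and $(t,h)=(a,b)$, and by symmetry we assume the former. Then $R$ has length at least 2. It avoids $b$, so it has no N-edge, by (β). If all its arcs directed from $v$ towards $u$ activate, we get (F3) with the tail $u,\dots,b,a$. Hence $R$ contains a skew edge $a'\Rightarrow b'$ pointing towards $u$.

- If $a'\ne v$, we get (F2) from the edge $a\Rightarrow b$, the path $b,\dots,u,v,\dots,a$ of $C$, and the tail at $u$ that follows $R$ back to $a'$.
- If $a'=v$, then $b'\neq u$. We get (F2) from the edge $v\Rightarrow b'$, the path that follows $R$ from $b'$ to $u$ and ends with $u\to v$, and the tail $u,\dots,b,a$.

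The claim is proved. The two edges therefore form a cut, with sides $T\supset C_T$ and $H\supset C_H$.

A third skew edge would lie on a polygon with $vu$. That polygon would also use $ab$, contradicting (γ). By (β), the only possible N-edge is $ub$, and it would form (F4) with $C_T$. Hence $\Sigma$ is of type (c).

If case 1 does not occur, any two skew edges meet. By (α), no vertex is both a source and a target. So the skew edges have a common target or a common source.

*Case 2: all the skew edges have the same target $u$.* By (β), the edges that do not contain $u$ are Z-edges. Let $B:=\{b:b\dashv u\}$. If $B$ contains every neighbor of $u$, then $\Sigma$ is of type (b) with $c=u$.

Otherwise, there is a Z-edge $au$. Take a shortest chain from $B$ to $a$ avoiding $u$, and let $b$ be its only vertex in $B$. Extended by $au$, it joins $b$ to $u$ through Z-edges. Since (F5) is absent, $b\Rightarrow u$ is skew. Since (F3) is absent, $B=\{b\}$. Then $b\dashv u$ is the only inhibiting arc, and $\Sigma$ is of type (b) with $c=b$.

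*Case 3: there are at least two skew edges, all with the same source $v$.* If there is no N-edge, $\Sigma$ is of type (b) with $c=v$. Otherwise, by (β), there are exactly two skew edges $v\Rightarrow u$ and $v\Rightarrow b$, and $ub$ is the only N-edge.

If $n\ge4$, 2-connectivity provides a chain that joins two vertices of the triangle $vub$ and has a nonempty interior outside it. This chain consists of Z-edges. It gives (F5) if it joins $u$ and $b$, and (F3) otherwise, the tail being the edge $ub$. So $n=3$ and $\Sigma$ is of type (d). □

When switchings are allowed, no assumption on the digraph is needed.

**Proposition 3.6 (nonconvergence after switching)** *If a pattern has a negative circuit that is not pendant, then one of its switchings is cycling.*

PROOF. By switching, the arcs of a circuit can be given any types compatible with its sign, and one prescribed vertex need not be switched. If the negative circuit has length at least 3, we can therefore obtain (F0).

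Otherwise, it is a skew edge $uv$, and $u$ and $v$ lie on other circuits $C_u$ and $C_v$. Suppose that a path of length at least 2 goes from one of these vertices to the other, say from $u$ to $v$. Switching at $u$ if necessary gives $v\Rightarrow u$. Switching at the last interior vertex of the path if necessary then gives (F1).

If there is no such path, $C_u$ avoids $v$ and $C_v$ avoids $u$. The two circuits are also disjoint, since otherwise we could follow $C_u$ from $u$ until it meets $C_v$, and then $C_v$ up to $v$.

The pattern of $M_4$ consists of a skew edge between 2 and 3, with a leaf at each end. By lemma 3.3(3) and (2), its circuits $\{1,2\}$ and $\{3,4\}$ can be given the signs and the lengths of $C_u$ and $C_v$. The resulting cycling pattern is a switching of the union of $C_u$, $C_v$, and the edge $uv$. □

## 4 Convergence

We use two arguments. The first bounds the oscillation of each variable on a window of iterations. A related device is used by Chen and Xia [5] for a single-pivot method under a norm condition.

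**Proposition 4.1 (convergence in $n$ iterations)** *If every negative circuit of $\Sigma$ is pendant and $M\in\mathcal P(\Sigma)$, then $x^n$ is the solution.*

PROOF. The assumption passes to subpatterns, so we may take for $\Sigma$ the pattern of $M$. We may also assume that it is strongly connected. Indeed, order its strong components so that $M$ is block lower triangular. Once the first blocks are solved, their variables no longer move (lemma 2.2), and the next block runs algorithm 2.1 with a fixed vector $q$. The iteration counts of the blocks then add up.

In each negative circuit, select one vertex that lies on no other circuit. Let $L$ be the set of selected vertices and $C$ its complement. Each $\ell\in L$ is a leaf attached to some $u\in C$, with $M_{u\ell}M_{\ell u}<0$.

Define a matrix $K$ on $C$ by $K_{ii}=M_{ii}$ and $K_{ij}=-|M_{ij}|$ for $i\ne j$. The circuits within $C$ are positive, so $K$ and $M_{CC}$ have the same product along each of them. They thus have the same principal minors, and $K$ is a P-matrix.

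Say that $i$ is *violated* at iteration $k$ if $\min(x_i^k,w_i^k)<0$. It suffices to show that, if $x^s$ is not the solution, some index is violated at $s$ for the last time. Suppose not. Choose $t>s$ such that every index violated at $s$ is violated again in $\{s+1,\dots,t\}$, and let $W:=\{s,\dots,t\}$.

Set $z_i^k:=x_i^k-w_i^k/M_{ii}$. This number has the sign of $x_i^k-w_i^k$, and $x_i^k\in\{0,z_i^k\}$. Each index $i$ satisfies one of the following:

$$\text{(i) } w_i=0\text{ on }W,\qquad\text{(ii) } x_i=0\text{ on }W,\qquad\text{(iii) }\min_Wz_i\le0\le\max_Wz_i .$$

Indeed, if $z_i>0$ on $W$, then $w_i^k=0<x_i^k$ for $s<k\le t$. Hence $i$ is not violated at these iterations, nor at $s$ by the choice of $t$. This gives (i). In the same way, $z_i<0$ on $W$ gives (ii).

For $u\in C$, let $R_u:=\max_Wx_u-\min_Wx_u$, and suppose that $R_u>0$. We can choose a maximizer $k^+$ and a minimizer $k^-$ of $x_u$ on $W$ such that
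$$w_u^{k^+}\le0\le w_u^{k^-}.$$
This is clear in case (i), and case (ii) is excluded. In case (iii), if the maximum is positive, $w_u$ vanishes where it is attained. If it is not, take $k^+$ with $z_u^{k^+}\ge0$; then $x_u^{k^+}=0$ is the maximum and $w_u^{k^+}\le0$. The minimum is treated likewise.

Let $\Delta$ denote the value at $k^+$ minus the value at $k^-$. If $\ell\in L$ is attached to $u$, then
$$M_{u\ell}z_\ell=-M_{u\ell}(M_{\ell u}x_u+q_\ell)/M_{\ell\ell}$$
is an increasing function of $x_u$. It is therefore largest at $k^+$ and smallest at $k^-$. It follows that $M_{u\ell}\Delta x_\ell\ge0$. This is immediate if $\ell$ satisfies (i) or (ii). If $\ell$ satisfies (iii), then $x_\ell\in\{0,z_\ell\}$ gives $M_{u\ell}x_\ell^{k^+}\ge0\ge M_{u\ell}x_\ell^{k^-}$. Consequently
$$0\ge\Delta w_u\ge M_{uu}R_u-\sum_{j\in C\setminus\{u\}}|M_{uj}|R_j=(KR)_u .$$

We have shown that $R\cdot(KR)\le0$, so $R=0$ by (2.1). Each $z_\ell$ with $\ell\in L$ is then constant on $W$, and so is $x_\ell$ in all three cases. Thus $x^{s+1}=x^s$, which contradicts lemma 2.2. □

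The second argument looks for a linear function that never decreases along the iterations, as is done in [10] with the sum of the components. Here the function depends on $M$, and the pattern guarantees that it exists. We need the following estimate of the components that decrease.

**Lemma 4.2 (decreasing components)** *Let $d\in D(M)$, let $M_{JJ}$ be a Z-matrix, and let $J'$ be the complement of $J$. With $N:=\{j\in J:d_j<0\}$, there holds*
$$d_N\ge-M_{NN}^{-1}M_{NJ'}d_{J'} .$$
*In particular, $d_{J'}=0$ implies $d\ge0$.*

PROOF. We have $0\le(Md)_N\le M_{NN}d_N+M_{NJ'}d_{J'}$ and $M_{NN}^{-1}\ge0$. □

**Proposition 4.3 (convergence for types (b), (c), and (d))** *The patterns of types (b), (c), and (d) are safe.*

PROOF. Let $M\in\mathcal P(\Sigma)$ and let $\mathcal F$ be a finite family in $D(M)$ with sum zero. By lemma 2.2, it suffices to show that its members vanish. Note that a linear function having a constant weak sign on $\mathcal F$ vanishes on $\mathcal F$.

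*Type (b).* For $d\in D(M)$, apply lemma 4.2 with $J'=\{c\}$, and set
$$\sigma:=M_{cc}-M_{cN}M_{NN}^{-1}M_{Nc}>0 .$$

If the off-diagonal entries of row $c$ are nonpositive, we get $(Md)_c\le\sigma d_c$. Since $\max(d_c,(Md)_c)\ge0$, this forces $d_c\ge0$. Hence $d_c=0$ on $\mathcal F$.

If they are nonnegative, we get $(Md)_c\ge\sigma d_c$, which forces $(Md)_c\ge0$. On $\mathcal F$ we then have $(Md)_c=0$, hence $d_c\le0$, hence $d_c=0$.

In both cases, lemma 4.2 gives $d\ge0$ on $\mathcal F$, so that $d=0$.

*Type (c).* Let $G:=M_{HH}^{-1}\ge0$ and $g_{ij}:=G_{u_iu_j}$. For $d\in D(M)$, set $t_i:=M_{u_iv_i}d_{v_i}$. We claim that

$$d_{v_1}<0\quad\Longrightarrow\quad t_2\ge0\ \text{ and }\ g_{11}t_1+g_{12}t_2>0. \tag{4.1}$$

Let $N:=\{i:d_i<0\}$, $N_T:=N\cap T$, and $N_H:=N\cap H$. The positive off-diagonal entries of $M$ lie in columns $v_1$ and $v_2$. If $v_2$ were also in $N$, we would have $M_{NN}d_N\ge(Md)_N\ge0$, contradicting (2.1). So $d_{v_2}\ge0$ and $t_2\ge0$.

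If $d_{u_1}\ge0$, then $M_{N_TN_T}d_{N_T}\ge(Md)_{N_T}\ge0$, because $v_2\notin N_T$. This again contradicts (2.1), so $u_1\in N_H$.

Let $y^\top\ge0$ be row $u_1$ of $G$. For $j\in N_H$, the sum $\sum_{i\in N_H}y_iM_{ij}$ is at least $(y^\top M_{HH})_j$, which is 1 for $j=u_1$ and 0 otherwise. Therefore
$$0\le\sum_{i\in N_H}y_i(Md)_i\le\sum_{i,j\in N_H}y_iM_{ij}d_j+g_{11}t_1+g_{12}t_2\le d_{u_1}+g_{11}t_1+g_{12}t_2 .$$
This proves (4.1). The same statement holds with 1 and 2 exchanged.

Since $G$ is a P-matrix, $g_{12}g_{21}<g_{11}g_{22}$. We can thus choose $p_1,p_2>0$ with $g_{12}/g_{11}<p_2/p_1$ and $g_{21}/g_{22}<p_1/p_2$. By (4.1), the linear function $p_1t_1+p_2t_2$ is positive if $d_{v_1}<0$ or $d_{v_2}<0$. It is clearly nonnegative otherwise.

This function vanishes on $\mathcal F$, so $d_{v_1}$ and $d_{v_2}$ are nonnegative on $\mathcal F$, hence zero. Lemma 4.2 with $J'=\{v_1,v_2\}$ gives $d\ge0$, so that $d=0$.

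*Type (d).* Scale the rows so that $M_{ii}=1$, and let row 3 be the one with nonpositive off-diagonal entries. We construct a vector $p$ such that

$$\eta^I:=M_{II}^{-\top}p_I>0\qquad\text{for every nonempty } I. \tag{4.2}$$

Vectors with this property were studied by Pang and Chandrasekaran [14] for parametric pivoting.

Let $G:=M^{-1}$ and $p:=M^\top y$. For $\{i,j,k\}=\{1,2,3\}$, expansion gives
$$p_i-M_{ji}p_j=(1-M_{ij}M_{ji})y_i+(M_{ki}-M_{kj}M_{ji})y_k=(\det M)(G_{kk}y_i-G_{ki}y_k).$$
Take $y_3=1$. For $i=1,2$, the inequality $G_{i3}G_{3i}<G_{ii}G_{33}$ allows us to choose $y_i>0$ with $G_{33}y_i>G_{3i}$ and $G_{ii}>G_{i3}y_i$. Then
$$p_1>M_{21}p_2,\qquad p_2>M_{12}p_1,\qquad p_3>M_{13}p_1,\qquad p_3>M_{23}p_2 .$$
The four coefficients are nonnegative and $M_{12}M_{21}<1$, so $p>0$. It follows that $p_i>M_{3i}p_3$ for $i=1,2$ as well. Now $\eta^{\{i\}}=p_i$, $\eta^{\{1,2,3\}}=y$, and $\eta_i^{\{i,j\}}=(p_i-M_{ji}p_j)/(1-M_{ij}M_{ji})$. This proves (4.2).

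For $d\in D(M)$ and $N:=\{i:d_i<0\}$, block elimination gives
$$p^\top d=(\eta^N)^\top(Md)_N+\sum_{j\notin N}\big(M_{jj}-M_{jN}M_{NN}^{-1}M_{Nj}\big)\,\eta_j^{N\cup\{j\}}\,d_j .$$
Every term is nonnegative. On $\mathcal F$ they all vanish, so $(Md)_N=0$ and $d_j=0$ for $j\notin N$. Hence $d=0$. □

For type (b), this monotonicity also yields a polynomial bound.

**Proposition 4.4 (iteration count for type (b))** *If $\Sigma$ is of type (b) and $M\in\mathcal P(\Sigma)$, the algorithm reaches the solution in $O(n^4)$ iterations, with an absolute constant.*

PROOF. Let $t_k:=x_c^k$ and $J:=\{1,\dots,n\}\setminus\{c\}$. By the previous proof, no node is repeated before the solution. If $M_{cJ}\le0$, then $t_k$ is nondecreasing. If $M_{cJ}\ge0$, then $w_c^k$ is nondecreasing, $t_k=0$ when $w_c^k\ne0$, and $t_k$ is nonincreasing while $w_c^k=0$. So the run splits into at most three parts on which $t_k$ is monotone.

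After scaling, $M_{JJ}=\mathrm{Id}-B$ with $B\ge0$ and $\|B\|_\infty<1$. Let $b(t):=-q_J-tM_{Jc}$ and $z^+:=\max(z,0)$. Let $\zeta(t)$ be the fixed point of the monotone contraction $z\mapsto Bz^++b(t)$.

Each $\zeta_i$ is convex, as a limit of the fixed point iterates started at 0. Its sign therefore changes at no more than two points. Between the at most $2n$ points so obtained, $\zeta$ solves a fixed linear system and is affine. Hence $\mathbb R$ splits into $O(n^3)$ *cells*, which are points or open intervals, on which $\zeta$ is affine and its components have constant signs and a constant order. It suffices to show that at most $n+2$ consecutive iterates, before the solution, have $t_k$ in one cell.

Let $z^k:=x_J^k-w_J^k=Bx_J^k+b(t_k)$. Since $x_J^k\le(z^k)^+$, monotonicity gives $z^k\le\zeta(t_k)$. From the second iterate in the cell onwards, $I^k$ therefore contains no $i\in J$ with $\zeta_i<0$.

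For these iterates, let $e:=\zeta(t_k)^+-x_J^k\ge0$, so that $\zeta(t_k)-z^k=Be$. Then $e_i=(Be)_i$ on $I^k\cap J$ and $e_i=\zeta_i(t_k)^+$ on $A^k\cap J$. It follows that
$$\|e\|_\infty=\mu_k:=\max\big(\{0\}\cup\{\zeta_i(t_k):i\in A^k\cap J\}\big).$$

If $\mu_k>0$, every $i$ with $\zeta_i(t_k)\ge\mu_k$ has $z_i^k>0$ and belongs to $I^{k+1}$. So $\mu_{k+1}$ is zero or is attained at an index strictly lower in the order of the cell. This can happen at most $n-1$ times.

If $\mu_k=0$, then $z^k=\zeta(t_k)$, and $\mu$ stays zero within the cell. These iterates satisfy $x_J^k=\zeta(t_k)^+$. Then $w_c^k$ is a fixed affine function of $t_k$, whose slope is a Schur complement in a principal submatrix of $M$, hence positive. The equation $t_kw_c^k=0$ leaves at most two such iterates. The total is at most $1+(n-1)+2$. □

We now gather the results. A pattern of type (a) has no negative circuit, so propositions 3.5, 4.1, 4.3, and 4.4 give the main statement.

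> **Proposition 4.5 (safe 2-connected patterns)** *A 2-connected pattern is safe if and only if it is of type (a), (b), (c), or (d). Otherwise, it is the exact pattern of a P-matrix that cycles. From any node, the algorithm needs at most $n$ iterations for type (a) and $O(n^4)$ iterations for type (b).*

The Z-matrices form one of the $2^{n(n-1)}$ closed orthants obtained by prescribing a weak sign for each off-diagonal entry. We can count the orthants that may replace it.

**Corollary 4.6 (safe orthants)** *For $n\ge4$, exactly $(2n+1)2^{n-1}-2n$ orthants are safe, and on them the algorithm needs $O(n^4)$ iterations. For $n=3$, exactly 25 of the 64 orthants are safe.*

PROOF. The graph is complete, so type (c) does not occur. Type (b) with a nonpositive row $c$ gives $1+n(2^{n-1}-1)$ orthants. Type (b) with a nonnegative row $c$ gives $n2^{n-1}$ others. Type (a) gives $2^{n-1}$ orthants, one for each split of the indices into two sets. Among them, the $n+1$ for which one set has at most one element are already counted. For $n=3$, type (d) adds three orthants to these 22. □

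Switching preserves the signs of the circuits, so propositions 3.6 and 4.1 give the second statement.

> **Proposition 4.7 (patterns safe for every signature)** *For an arbitrary pattern $\Sigma$, all the switchings of $\Sigma$ are safe if and only if every negative circuit of $\Sigma$ is pendant. In that case, the algorithm needs at most $n$ iterations from any node.*

A *star* is a vertex with any number of leaves attached to it, possibly none.

**Corollary 4.8 (safe sparsity patterns)** *Let $\Gamma$ be a digraph. The algorithm converges for every P-matrix whose digraph is contained in $\Gamma$ if and only if each strong component of $\Gamma$ is a star. It then needs at most $n$ iterations from any node.*

PROOF. Any given circuit is negative for some choice of signs. By proposition 4.7, the property holds if and only if all the circuits of $\Gamma$ are pendant. A strong component whose circuits all have length 2 is a tree of edges. Each of these edges contains a leaf of the tree exactly when the tree is a star. □

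## 5 Perspective

Proposition 4.5 does not cover the patterns that have a cut vertex or an arc without its reverse. For them, proposition 4.7 decides whether all the switchings are safe, and lemma 3.4 gives necessary conditions, but we have no classification of the individual patterns. Even the tridiagonal case is open. There, the signs of the circuits do not suffice: the pattern of $M_4$ is cycling, whereas switching it at vertex 4 and changing the arc that enters this leaf gives a pattern of type (b). By the pivot of lemma 3.3(3), which maps runs to runs, the switched pattern is itself safe.

A second question concerns speed. We do not know whether the bound $O(n^4)$ for type (b) can be made linear, and for type (c) we have only proved finite convergence. A polynomial bound for type (c) would show that, on every 2-connected pattern, the algorithm either can cycle or always terminates in polynomially many iterations.
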